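# Linear Codes for a DNA Storage Channel under Maximal Error Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-draw DNA storage channel with erasures, $M$ binary strands of length $\beta\log M$ are each drawn a random number of times, erased bitwise with probability $p$, and shuffled. At low noise, its capacity is known to be achieved by random subsets of linear codes. We ask what remains achievable if a whole linear code is used and every codeword must be recovered reliably. When $p\le 1/2$ and each strand is drawn at least twice, with finite variance, we show that the best rate is
$$\min\Big\{\frac12,\ 1-\frac1{\beta(1-p)}\Big\}^+$$
for every $\beta$. In particular, draws beyond the second do not help. The upper bound holds for every $p<1$ and every sampling distribution of finite variance. Under the assumptions of the exact formula, we also find the threshold of random linear codes, in which $1/2$ is replaced by $(1-1/\beta)/2$.

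**Index Terms:** DNA storage, linear codes, maximal error probability

## I. Introduction

A DNA archive holds a file as an unordered pool of short strands. Reading it produces several noisy copies, or *reads*, of some strands and none of others. The decoder is told neither where a read belongs in the file nor which reads have a common origin.

Levick, Heckel and Shomorony [1] studied this channel with erasure noise. They achieved its low-noise capacity with a *linear coding scheme*, whose codebook is a sparse random subset of the range of a generator matrix. They distinguish this from a *linear code*, which uses the entire range. We ask how much the distinction matters if the archive must work for every file.

On an ordinary erasure channel, all codewords of a linear code are equally hard to decode. Shuffling destroys this symmetry. An unrestricted code can discard its bad codewords, but a linear code must stay closed under addition.

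We show that a large linear code is forced to contain two kinds of bad codewords. The first are pairs that differ only in the order of their strands. The second are codewords whose strands are so similar that the reads cannot be clustered. For $p\le1/2$ and at least two draws per strand, these two obstructions determine the best rate exactly.

Most of the work is in the achievability proof. The clustering analysis in [1] uses the fact that the strands of a typical codeword look independent and uniform. We need a decoder that copes with every arrangement of strands in the code.

### A. Related literature

Capacity results for unrestricted codes appear in [1]–[4], and low-complexity constructions in [6]. Weinberger and Merhav [4] use the maximal error criterion adopted here. The monograph [5, Sec. 5.1.1] also notes that the scheme of [1] is not a subspace. Liu and Raviv [7] recently settled the single-draw channel with binary symmetric noise. Like their converse for short strands, our second upper bound covers all read distributions by a small family.

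The dimension argument behind the bound $1/2$ is familiar from linear deletion codes [8], [9] and unlabeled sensing [10]. Con [11] and Zhang et al. [12] study Reed–Solomon codes under adversarial permutations, insertions and deletions. The latter come within $\epsilon$ of the half-Singleton bound over polynomial-size fields, with an exponent depending on $\epsilon$. Here the exponent $\beta$ is fixed.

We borrow from Con, Shpilka and Tamo [13] the idea of indexing a symbol $u$ linearly, as $(u,\alpha_i u)$. The works [8]–[13] do not treat multiple partially erased copies of each symbol, which cause the second term in our formula. We also use sampling in the style of $\epsilon$-nets [14], Shearer's inequality [15], and the linear independence argument of Zyablov and Pinsker [16].

## II. Main Result

Let $L=\lceil\beta\log M\rceil$ and $\Omega=\mathbb F_2^L$, with logarithms in base two. The input is $x=(x_1,\dots,x_M)\in\Omega^M$. Strand $i$ is drawn $Q_i$ times, where the $Q_i$ are independent copies of $Q$ and $q_n=\Pr(Q=n)$. Every copy passes independently through a BEC($p$), and the reads are output in uniformly random order. Throughout, $p<1$, $q_0<1$ and $E[Q^2]<\infty$.

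Let $C$ be the capacity. By [1, Thms. 1 and 2],
$$C=(1-q_0)\big(1-E[p^Q\mid Q\ge1]-1/\beta\big)\tag{1}$$
when $\beta>2/(1-p)^2$, and the right side is a lower bound on $C$ when $-\beta\log(1-\frac12(1-p)^2)>1$.

Let $C_{\rm lin}$ be the supremum of the rates $R$ for which there are subspaces of $\Omega^M$, of dimension at least $RML$, whose maximal error probability tends to zero as $M\to\infty$. Put
$$b=\frac1\beta,\qquad \theta=\frac1{\beta(1-p)},\qquad R^*=\min\{1/2,\,1-\theta\}^+ .$$

**Theorem 1.** *We always have $C_{\rm lin}\le R^*$. If $p\le1/2$ and $\theta<1$, then*
$$C_{\rm lin}\ \ge\ (1-q_0-q_1)R^*+q_1\min\{1/2,\,1-p-b\}.\tag{2}$$
*Hence, if $p\le 1/2$ and $Q\ge2$ almost surely, then $C_{\rm lin}=R^*$ for every $\beta>0$.*

The second theorem describes what happens if one keeps the entire range of a random generator matrix.

**Theorem 2.** *Define $R_{\rm rand}$ in the following two cases:*

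1. *If $p\le1/2$ and $Q\ge2$ almost surely, let $R_{\rm rand}=\min\{(1-b)/2,\,1-\theta\}$.*
2. *If $\beta>2/(1-p)^2$, let $R_{\rm rand}=\min\{(1-b)/2,\,C\}$.*

*Let $0<R<1$. The optimal maximal error probability of a uniformly random linear code of dimension $\lfloor RML\rfloor$ tends to zero in probability if $R<R_{\rm rand}$, and does not if $R>R_{\rm rand}$.*

For example, with two draws and $p=0.1$:

| $\beta$ | $C$ | $C_{\rm lin}$ | $R_{\rm rand}$ |
|---|---|---|---|
| 1.5 | at least 0.323 | 0.259 | 0.167 |
| 3 | 0.657 | 0.5 | 0.333 |
| 10 | 0.89 | 0.5 | 0.45 |

The theorems settle some further cases. If $q_0=0$ and $p+b\le1/2$, then $C_{\rm lin}=1/2$. If $\beta>2/(1-p)^2$, then $C_{\rm lin}=\min\{C,1/2\}$ for $Q=1$, and $C_{\rm lin}=C$ whenever $q_0\ge1/2$.

We need some notation for the proofs. For $v\in\Omega$ and $T\subseteq[L]$, the *subcube* $[v]_T$ consists of the strings that agree with $v$ on $T$. Let $T_s$ be a random set containing each position independently with probability $s$. We identify a read with the subcube of strings consistent with it, so a read of $v$ is $[v]_{T_{1-p}}$. We write $P(K)$ for the probability of the erasure pattern of a subcube $K$. For a word or multiset $x$, let $x(K)$ be the number of its strands in $K$.

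We write $a\lesssim a'$ for $a\le2^{o(L)}a'$. All estimates are for large $M$ and are uniform in the words and sets involved.

A *sketch* is a multiset of at most $2M/L$ strings. There are $2^{O(M)}$ sketches, so guessing one costs no rate.

**Lemma 1.** *Every $x\in\Omega^M$ has a sketch $Z_x$ such that, for all subcubes $K$,*
$$Z_x(K)\le x(K)\le L^3\,(1+Z_x(K)).$$

*Proof.* Keep each strand independently with probability $1/L$. If $x(K)>L^3$, the Chernoff bound shows that at least $x(K)/(2L)$ strands of $K$ are kept, except with probability $e^{-L^2/8}$. There are $3^L$ subcubes, and with high probability at most $2M/L$ strands are kept in total. ∎

**Proof of the upper bound in Theorem 1.** Let $\mathcal C$ be a linear code of dimension at least $RML$.

Suppose first that $R>1/2$, and let $\pi$ shift the strands cyclically. The space $\mathcal C\cap\pi^{-1}\mathcal C$ has dimension at least $(2R-1)ML>L$, while the words fixed by $\pi$ form a space of dimension $L$. So $\mathcal C$ contains distinct words $x$ and $\pi x$. They have the same output distribution, and the maximal error is at least $1/2$.

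Now suppose that $R>(1-\theta)^+$, and choose $h$ with $1-R<h<\min\{\theta,1\}$. Let $\mathcal C'$ be the subcode whose strands all vanish outside their first $\lceil hL\rceil$ positions. Its dimension is at least $(R-1+h)ML$. We show that $\mathcal C'$ cannot be decoded. The remaining positions carry no information, so we discard them.

Call a read *long* if it has more than $\log M$ unerased bits. This has probability $o(1)$, because $(1-p)h<b$. With $c=2E[Q^2]$, there is therefore an event $\mathcal E$ of probability $1-o(1)$ on which $\sum_iQ_i^2\le cM$ and only $o(M)$ reads are long.

Consider an assignment of $N$ output slots to strands, with multiplicities $n_i$ satisfying $\sum_i n_i^2\le cM$. Its probability is
$$\frac{\prod_i q_{n_i}n_i!}{N!}\le 2^{cM}e^M M^{-N}.$$
Summing over assignments gives, for $y=(K_1,\dots,K_N)$,
$$\Pr(\mathcal E,\,Y=y\mid x)\le2^{O(M)}\prod_{k=1}^N \frac{P(K_k)\,x(K_k)}M .$$

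For a sketch $Z$, let $w_Z(K)=P(K)2^{-u}$ if $K$ is long with $u$ unerased bits. Otherwise let $w_Z(K)=P(K)L^3(1+Z(K))/M$. An erasure pattern that is not long has at most $M$ subcubes, so $\sum_Kw_Z(K)\le3L^3$.

The $k$th factor above is at most $2^Lw_{Z_x}(K_k)$ if $K_k$ is long. Otherwise it is at most $w_{Z_x}(K_k)$, by Lemma 1. Thus
$$\sum_y\max_{x\in\mathcal C'}\Pr(\mathcal E,\,Y=y\mid x)\le2^{o(ML)}\sum_Z\sum_{N\le cM}(3L^3)^N=2^{o(ML)}.$$
The average success probability of any decoder on $\mathcal C'$ is then at most $o(1)+2^{o(ML)}/|\mathcal C'|$, which tends to zero. ∎

## III. Achievability via Linear Codes

From now on $\theta<1$. Our decoder forms a list of possible inputs, removes those that violate the parity checks, and compares the rest in pairs. The list rests on a pointwise form of Shearer's inequality. Proofs omitted from this section are in the appendices.

**Lemma 2.** *Let $\mu$ be a distribution on $\Omega$, and let $g_v(t)=E[-\log\mu([v]_{T_t})]$, with the expectation over $T_t$. If $v\sim\mu$ is independent of $T_s$, and $s,t\in(0,1]$, then*
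$$\Pr\Big(-\log\mu([v]_{T_s})<\min\{1,s/t\}\,g_v(t)-2L^{2/3}\Big)\le2L^{-1/3}.$$

We sort strands by how crowded their surroundings are. Let $J=\lceil\log L\rceil$, and for $1\le j\le J$ put
$$h_j=\theta+j(1-\theta)/J,\qquad t_j=b/h_j .$$
For a sketch $Z$, let $B_J(Z)=\Omega$, and for $j<J$ let
$$B_j(Z)=\big\{v:\ \Pr\big(Z([v]_{T_{t_j}})>0\big)\ge L^{-1/4}\big\}.$$
The *level* of strand $i$ of $x$ is the least $j$ with $x_i\in B_j(Z_x)$. Reads of a low-level strand may be hard to cluster. The next lemma shows that, in compensation, its erased bits have few possible completions.

**Lemma 3.** *(a) For $B\subseteq\Omega$ and $s\in(0,1]$, one can assign to every subcube $K$ a set $\Lambda(K)\subseteq K$ with $|\Lambda(K)|\lesssim|B|^{1-s}$, so that each $v\in B$ lies in $\Lambda([v]_{T_s})$ with probability at least $1-4L^{-1/3}$.*

*(b) For every sketch $Z$ and every $j$, we have $|B_j(Z)|\lesssim2^{h_jL}$.*

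Given a sketch $Z$ and a collection $y$ of reads, we define a set $\mathcal S_{j,n}(y,Z)$ of *candidates* for the level-$j$ strands that have $n$ reads. If $j=1$ or $n=0$, it is $B_j(Z)$.

Otherwise, put $s_k=(1-p)(1-p^k)$. Call a tuple $(K_1,\dots,K_n)$ of different entries of $y$ *admissible* if:

- each $K_k$ has at most $pL+L^{2/3}$ erasures, and $K_1\cap\dots\cap K_n\neq\emptyset$;
- for $1\le k<n$, the smallest subcube $\hat K_k$ containing both $K_1\cap\dots\cap K_k$ and $K_{k+1}$ satisfies
$$Z(\hat K_k)\le D_{j,k}:=2^{(b-s_kh_{j-1})^+L+L^{4/5}}.$$

Fix $\Lambda$ from Lemma 3(a) for $B=B_j(Z)$ and $s=1-p^n$. Then $\mathcal S_{j,n}(y,Z)$ is the union of $\Lambda(K_1\cap\dots\cap K_n)$ over all admissible tuples.

The number of candidates is governed by $\varphi_0(h)=h$ and
$$\varphi_n(h)=b+\sum_{k=1}^{n-1}(b-s_kh)^++p^nh\qquad(n\ge1).$$
The three terms pay for choosing a first read, finding the other reads, and filling the common erasures. Each $\varphi_n$ is convex. Since $b-s_k\theta=bp^k$, we have $\varphi_n(\theta)=\theta$ for every $n$.

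Fix an integer $n_0\ge1$ and let $Q'=\min\{Q,n_0\}$. When $x$ is stored, let $I_{j,n}$ be the set of indices $i$ of level $j$ with $\min\{Q_i,n_0\}=n$. Let $y_{j,n}$ consist of the first $n$ reads of each of these strands.

**Lemma 4.** *For every $x$, the following hold with probability $1-o(1)$. For all $j\le J$ and $n\le n_0$,*
$$|\mathcal S_{j,n}(y_{j,n},Z_x)|\lesssim2^{\varphi_n(h_j)L}.\tag{3}$$
*Moreover, $x_i\in\mathcal S_{j,n}(y_{j,n},Z_x)$ for $i\in I_{j,n}$, with $o(M)$ exceptions in total.*

Next we identify pairs of inputs that can be told apart. Put $B=B_1(Z_x)\cup B_1(Z_{x'})$, and call $x$ and $x'$ *close* if
$$\sum_{v\notin B}|x(\{v\})-x'(\{v\})|\le M/L .$$

**Lemma 5.** *If $x$ and $x'$ are not close, some test on the channel output distinguishes them with both error probabilities $o(1)$.*

Our codes lie in a product of subspaces $\mathcal V=V_1\times\dots\times V_M$. Call $\mathcal V$ *$\rho$-balanced* if
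$$\prod_{i\in I}|\mathcal S\cap V_i|\le2^{O(M)}\Big(2^{o(L)}\big(1+2^{-\rho L}|\mathcal S|\big)\Big)^{|I|}\tag{4}$$
for every $I\subseteq[M]$ and every $\mathcal S=\mathcal S_{j,n}(y,Z)$ with $n\le n_0$ and $|y|\le n_0M$.

**Lemma 6.** *Let $\mathcal V$ be $\rho$-balanced, and let*
$$r>\lambda:=\max\big\{(\theta-\rho)^+,\ E[(\varphi_{Q'}(1)-\rho)^+]\big\}.$$
*Let $\mathbf H$ be a uniformly random binary $\lceil rML\rceil\times ML$ matrix. With probability $1-o(1)$, the code $\mathcal C=\mathcal V\cap\ker\mathbf H$ either contains two distinct close words or has maximal error probability $o(1)$.*

*Proof.* We first define a list $\mathcal M(Y)\subseteq\mathcal V$ that does not depend on $\mathbf H$. It is empty if $Y$ has more than $2ME[Q]$ reads. Otherwise, the decoder guesses the sketch, the partition $(I_{j,n})$, the collections $y_{j,n}$, and the $o(M)$ exceptional indices of Lemma 4. There are $2^{o(ML)}$ guesses.

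A guess is retained if (3) holds, $|y_{j,n}|=n|I_{j,n}|$, and each $|I_{j,n}|$ is within $M^{2/3}$ of $\Pr(Q'=n)\sum_{n'}|I_{j,n'}|$. The list consists of all words of $\mathcal V$ whose nonexceptional strands lie in their candidate sets for some retained guess. By Lemma 4 and Hoeffding's inequality, it contains the stored word with probability $1-o(1)$.

Multiplying (4) over the $O(J)$ sets $I_{j,n}$ gives
$$\frac{\log|\mathcal M(Y)|}{ML}\le\max_{\theta\le h\le1}E[(\varphi_{Q'}(h)-\rho)^+]+o(1)=\lambda+o(1),$$
since a convex function is maximized at an endpoint.

Fix an integer $m\ge3/(r-\lambda)$. For $x\in\mathcal V$, take independent outputs $Y_1,\dots,Y_m$ on input $x$. Let $F_x$ be the event that there are words $x^{(k)}\in\mathcal M(Y_k)$ whose $m$ differences $x^{(k)}-x$ are linearly independent and lie in $\ker\mathbf H$. Then
$$\Pr(F_x)\le2^{m(\lambda-r+o(1))ML}\le2^{-2ML}.$$
Summing over $x$ and applying Markov's inequality, we find that with probability $1-o(1)$,
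$$\Pr(F_x\mid\mathbf H)\le2^{-ML/2}\quad\text{for all }x\in\mathcal V.\tag{5}$$

Fix such an $\mathbf H$, and suppose that no two distinct codewords are close. Fix a test from Lemma 5 for each pair of codewords. The decoder outputs the member of $\mathcal M(Y)\cap\mathcal C$ that wins against all the others, if there is one.

Let $\varepsilon_x$ be the error probability of a codeword $x$, and let $W\subseteq\mathcal C$ be any subspace of dimension less than $m$. The probability that $x$ is unlisted, or loses to a word of $x+W$, is $o(1)$. So with probability at least $\varepsilon_x-o(1)$, the list contains a codeword outside $x+W$.

Apply this to $Y_1,\dots,Y_m$ in turn, with $W$ the span of the differences found so far. This gives $\Pr(F_x\mid\mathbf H)\ge((\varepsilon_x-o(1))^+)^m$. By (5), $\varepsilon_x=o(1)$ uniformly in $x$. ∎

We will use one numerical fact in both applications. If $p\le1/2$ and $\bar\rho=\max\{1/2,\theta\}$, then $b\le\bar\rho(1-p)$, and so
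$$\begin{aligned}\varphi_2(1)&=b+(b-(1-p)^2)^++p^2\\&\le\max\{\bar\rho-p(\bar\rho-p),\ \bar\rho-(1-\bar\rho)(1-2p)\}\le\bar\rho.\end{aligned}\tag{6}$$
This is why two draws suffice.

### A. Random linear codes

We prove Theorem 2. Take $\mathcal V=\Omega^M$, which is $0$-balanced, and $r=1-R$. With probability $1-o(1)$, the matrix $\mathbf H$ has full rank. Given this, its kernel is a uniformly random code of dimension $\lfloor RML\rfloor$.

Let $R<R_{\rm rand}$. In both cases $r>\max\{\theta,(1+b)/2\}$, since $\theta<1/2$ in case 2. In case 1, take $n_0=2$, so that $r>\lambda$ by (6). In case 2, we have $b<s_k$ and hence $\varphi_n(1)=b+p^n$ for $n\ge1$. By (1), $E[\varphi_{Q'}(1)]\to1-C$ as $n_0\to\infty$, so $r>\lambda$ for a large fixed $n_0$.

It remains to exclude close pairs $(x,x')$. Specifying both sketches, and which strands lie in $B$, takes $O(M)$ bits. Lemma 3(b) gives $|B|\lesssim2^{\theta L}$. If $\sigma M$ strands of $x$ lie in $B$, then so do $\sigma M+o(M)$ strands of $x'$. All but $M/L$ of the other strands of $x'$ occur in $x$, and have at most $M$ choices each.

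The number of close pairs is therefore at most $2^{(a+o(1))ML}$, where
$$a=\max_{0\le\sigma\le1}\{2\sigma\theta+(1-\sigma)(1+b)\}<2r.$$
Two distinct nonzero words both lie in $\ker\mathbf H$ with probability at most $2^{-2rML}$. Likewise, at most $2^{(\theta+o(1))ML}$ nonzero words are close to zero, and each lies in $\ker\mathbf H$ with probability at most $2^{-rML}$. A union bound and Lemma 6 prove achievability.

For $R>R_{\rm rand}$, the claim follows from the upper bound in Theorem 1 (which also covers $\theta\ge1$), the definition of $C$, and the next lemma.

**Lemma 7.** *If $\beta>1$ and $(1-b)/2<R<1$, then with probability $1-o(1)$ the random code contains two distinct words with the same multiset of strands.*

### B. Codes with a linear index

We now prove (2). Let $p\le1/2$, $n_0=2$ and $\rho=\max\{1/2,\theta\}=1-R^*$. Put $\ell=\lceil\rho L\rceil+1$, so that $2^\ell\ge2M$ and $L-\ell\le L/2$. Choose a binary subspace $U\subseteq\mathbb F_{2^\ell}$ of dimension $L-\ell$. For an $\mathbb F_2$-linear bijection $A:U\times\mathbb F_{2^\ell}\to\Omega$, define
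$$V(\alpha)=\{A(u,\alpha u):u\in U\},\qquad\alpha\in\mathbb F_{2^\ell}.$$
A nonzero string lies in at most one $V(\alpha)$. Thus, if $V_i=V(\alpha_i)$ with the $\alpha_i$ distinct, a nonzero strand determines its own index.

**Lemma 8.** *There are $A$ and distinct $\alpha_1,\dots,\alpha_M$ for which $\mathcal V=\prod_iV(\alpha_i)$ is $\rho$-balanced.*

The advantage of this space is that its close pairs have few *differences*. Let $x,x'\in\mathcal V$ be close, and suppose that $x_i\ne x_i'$. If $x_i\neq0$, this string occurs once in $x$ and never in $x'$. The same holds with the two words exchanged. By closeness, for all but $M/L$ indices, either $x_i=x_i'$ or both strings lie in
$$\{0\}\cup B_1(Z_x)\cup B_1(Z_{x'}).$$

To describe $x-x'$, give the two sketches, the exceptional indices and their strands, and the indices where the words agree. For each remaining strand, say which of the three sets contains it. All this takes $O(M)$ bits. Since $|B_1(Z)|\lesssim2^{\rho L}$, inequality (4) leaves $2^{o(ML)}$ choices for these remaining strands.

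Hence close pairs in $\mathcal V$ have only $2^{o(ML)}$ differences. For any $r>0$, with high probability $\ker\mathbf H$ contains none of the nonzero ones.

By (6), $\lambda=q_0(1-\rho)+q_1(b+p-\rho)^+$. The code $\mathcal V\cap\ker\mathbf H$ has rate at least $1-\rho-r-o(1)$. Letting $r$ decrease to $\lambda$ in Lemma 6 gives
$$C_{\rm lin}\ge(1-q_0-q_1)R^*+q_1\min\{R^*,1-p-b\}.$$
This is (2), because $1-p-b=(1-p)(1-\theta)\le1-\theta$. Theorem 1 is proved. ∎

## IV. Discussion

For $p\le1/2$ and any sampling distribution of finite variance, Theorem 1 gives
$$(1-q_0-pq_1)R^*\le C_{\rm lin}\le R^*.$$
Under Poisson sampling, the gap decays exponentially in the coverage. We have not determined $C_{\rm lin}$ when $q_0+q_1>0$ or $p>1/2$, except where the bounds of Section II meet. Our decoders use exhaustive search, and efficient decoding at rate $R^*$ remains open.

The upper bound uses both linearity and the maximal error criterion. The bad codewords it finds may be a vanishing fraction of the code, so it says nothing about average error. Nor does the proof apply to cosets, such as a linear code with a fixed index written on each strand. In particular, an archive that stores every file reliably at a rate above $1/2$ must have some step that is not linear, and the usual index header is such a step.

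## Appendix A: Proof of Lemma 2

Put $F(v,T)=-\log\mu([v]_T)$. The increment $F(v,T\cup\{k\})-F(v,T\setminus\{k\})$ is minus the logarithm of the conditional probability of the bit $v_k$, given $v$ on $T\setminus\{k\}$. Its second moment over $v\sim\mu$ is at most $2\max_{0<a\le1} a\log^2a<4$.

The Efron–Stein inequality now gives $E_v\operatorname{Var}_{T_s}F(v,T_s)\le4s(1-s)L\le L$. Hence $F(v,T_s)\ge g_v(s)-L^{2/3}$, except with probability $L^{-1/3}$. Since $g_v$ is nondecreasing, this settles the case $s\ge t$.

For $s<t$, let $W=\{v:g_v(s)<(s/t)g_v(t)-L^{2/3}\}$, and suppose that $\mu(W)>0$. Draw $w$ from $\mu(\cdot\mid W)$, and let $H_s$ be the entropy of $w$ restricted to $T_s$, given $T_s$. Gibbs' inequality and the bound $\mu(K\mid W)\le\mu(K)/\mu(W)$ give, respectively,
$$H_s\le E[g_w(s)],\qquad H_t\ge E[g_w(t)]+\log\mu(W).$$
We can obtain $T_s$ by keeping each element of $T_t$ with probability $s/t$, so Shearer's inequality gives $H_s\ge(s/t)H_t$. Combining these with the definition of $W$ yields $(s/t)\log\mu(W)<-L^{2/3}$. Thus $\mu(W)\le2^{-L^{2/3}}\le L^{-1/3}$. ∎

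## Appendix B: Proof of Lemma 3

(a) Assume that $B\ne\emptyset$, and let $D=|B|^{1-s}2^{2L^{2/3}}$. Apply Lemma 2 with $t=1$ and $\mu$ uniform on a nonempty $B'\subseteq B$. By Markov's inequality, at least half of the $v\in B'$ satisfy
$$\Pr(|B'\cap[v]_{T_s}|>D)\le4L^{-1/3}.$$
Start with $B'=B$, remove these points, and repeat. At most $L+1$ sets $B'$ occur. Let $\Lambda(K)$ be the union of those sets $B'\cap K$ that have at most $D$ elements.

(b) The case $j=J$ is trivial. Otherwise apply (a) to $B=B_j(Z)$ and $s=t_j$. For each $v\in B$, with probability at least $L^{-1/4}/2$, the subcube $K=[v]_{T_s}$ meets $Z$ and $v\in\Lambda(K)$. For a fixed value of $T_s$, at most $|Z|\max_K|\Lambda(K)|$ points have these two properties. Therefore $|B|\lesssim M|B|^{1-t_j}$. Since $t_j\ge b$, we obtain $|B|\lesssim2^{bL/t_j}=2^{h_jL}$. ∎

## Appendix C: Proof of Lemma 4

If $n=0$ or $j=1$, membership is automatic. In these cases (3) follows from Lemma 3(b), since $\varphi_0(h_j)=h_j$ and $\varphi_n(h_1)=h_1+o(1)$. Assume now that $n\ge1$ and $j\ge2$.

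*Membership.* Let $\mu$ be the empirical distribution of the strands. If strand $i$ has level $j$, then $x_i\notin B_{j-1}(Z_x)$. By Lemma 1,
$$g_{x_i}(t_{j-1})\ge(1-L^{-1/4})\log(M/L^3)=bL-O(L^{3/4}).$$
For the tuple of its own reads, $\hat K_k$ is distributed as $[x_i]_{T_{s_k}}$. Outside the exceptional event of Lemma 2, applied with $s=s_k$ and $t=t_{j-1}$, we have
$$Z_x(\hat K_k)\le M\mu(\hat K_k)\le2^{(b-s_kh_{j-1})^+L+O(L^{3/4})}\le D_{j,k}.$$
Summing over $j$ and $k$, the expected number of strands violating one of these conditions is $O(JL^{-1/3}M)$.

A read has too many erasures with probability at most $e^{-2L^{1/3}}$. The intersection of the $n$ reads is distributed as $[x_i]_{T_{1-p^n}}$, so $\Lambda$ misses $x_i$ with probability at most $4L^{-1/3}$. Markov's inequality proves the membership claim.

*Size.* Condition on the $Q_i$. There are at most $nM$ choices for $K_1$. Fix $k$ reads and reveal their values. Suppose that their intersection is $[u]_{T'}$.

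Any other read, say of $x_i$, has an independent set $T$ of unerased positions. It can extend the tuple only if $x_i\in[u]_{T\cap T'}$ and $Z_x([u]_{T\cap T'})\le D_{j,k}$. By Lemma 1, the expected number of extensions is at most
$$n\,E_T\Big[x([u]_{T\cap T'})\,\mathbf 1\{Z_x([u]_{T\cap T'})\le D_{j,k}\}\Big]\le nL^3(1+D_{j,k}).$$

The expected number of admissible tuples is thus $\lesssim M\prod_{k<n}D_{j,k}$. By Lemma 3, each contributes $\lesssim2^{p^nh_jL}$ candidates. Since $h_j-h_{j-1}=o(1)$, the bound (3) holds in expectation. Markov's inequality with a factor $L$, and a union bound over the $O(J)$ pairs $(j,n)$, complete the proof. ∎

## Appendix D: Proof of Lemma 5

Let $f(v)=x(\{v\})-x'(\{v\})$, and draw $T'=T_{t_1}$. If $v\notin B$, then $[v]_{T'}$ misses both sketches with probability at least $1/2$. By Lemma 1, $|f|$ sums to at most $2L^3$ on such a subcube.

Call a subcube with fixed positions $T'$ *useful* if it contains between $1$ and $2L^3$ points of the support of $f$. Since $\sum_{v\notin B}|f(v)|>M/L$, the expected number of useful subcubes is at least $M/(4L^4)$.

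In a useful subcube, repeatedly choose a position where the remaining support points disagree, and keep the smaller part. After at most $\log(2L^3)$ steps, exactly one point remains.

Enlarge $T'$ to a set $T$ distributed as $T_{1-p}$, by adding each other position independently with probability
$$\frac{1-p-t_1}{1-t_1}\ge \frac{c'}{J},$$
where $c'>0$ is a constant. All the chosen positions are added with probability at least $(c'/J)^{\log(2L^3)}=2^{-o(L)}$. In that case the useful subcube contains a subcube $K$, with fixed positions $T$, that holds exactly one support point. Then $|x(K)-x'(K)|\ge1$.

Let $\nu_x(K)=P(K)x(K)/M$ be the law of a read of a uniformly chosen strand. We have shown that $\|\nu_x-\nu_{x'}\|_1\ge2^{-o(L)}$. Let $\mathcal A=\{K:\nu_x(K)>\nu_{x'}(K)\}$, and count the output reads that belong to $\mathcal A$. The means of this count under $x$ and $x'$ differ by at least $M^{1-o(1)}$, and both variances are at most $ME[Q^2]$. By Chebyshev's inequality, thresholding at the midpoint gives the required test. ∎

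## Appendix E: Proof of Lemma 7

Let $k=\lceil(1-R)ML\rceil$ be the number of rows of $\mathbf H$. Consider pairs $(x,\pi)$ where $x$ has distinct strands and $\pi$ is an $M$-cycle. As $2^L\ge2M$, there are at least $(M-1)!\,2^{(L-1)M}$ pairs. For each, $x$ and $\pi x$ span a plane. Let $X$ count the pairs whose plane lies in $\ker\mathbf H$. Then
$$E[X]\ge(M-1)!\,2^{(L-1)M-2k}=2^{(2R-1+b-o(1))ML}\to\infty.$$

A plane arises from at most six pairs, and planes that meet only in zero give independent events. Given $\pi$ and $w\ne0$, at most $2^L+2$ words $x$ satisfy $w\in\{x,\pi x,x+\pi x\}$. Two planes meeting in a line both lie in $\ker\mathbf H$ with probability $2^{-3k}$. Hence
$$\frac{\operatorname{Var}X}{E[X]^2}\le\frac6{E[X]}+3(2^L+2)\,2^{k-(L-1)M}\to0,$$
and $X>0$ with probability $1-o(1)$. ∎

## Appendix F: Proof of Lemma 8

There are too many collections $y$ for a direct union bound. We first treat small collections and then reduce to them by sampling.

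*Choice of $A$.* Let $\Delta=2^{L^{3/4}}$. We claim that, for some $A$, every subcube of dimension at most $L/2+L^{2/3}$ meets every $V(\alpha)$ in at most $\Delta$ points. By translation, it suffices to consider subcubes $K$ containing zero.

Choose $A$ uniformly, so that each $V(\alpha)$ is a uniform subspace of dimension $L-\ell\le L/2$. Let $m=\lceil\sqrt L\rceil$. The expected number of linearly independent $m$-tuples in $K\cap V(\alpha)$ is at most $(|K|2^{-\ell})^m\le2^{mL^{2/3}}$. If the intersection has more than $\Delta$ points, there are at least $(\Delta/2)^m$ such tuples. This has probability at most $2^{-L^{5/4}/2}$. A union bound over at most $2^{2L}$ pairs $(K,\alpha)$ proves the claim.

*Choice of the $\alpha_i$.* Sample them uniformly without replacement. Given any others, $\alpha_i$ is uniform on at least $2^{\ell-1}$ values. A nonzero string lies in at most one $V(\alpha)$. So for any fixed set $\mathcal S'$, the conditional mean of $1+|\mathcal S'\cap V_i|$ is at most $2(1+2^{-\rho L}|\mathcal S'|)$.

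There are $2^{O(M)}$ sets $\mathcal S'=\mathcal S_{j,n}(y',Z)$ with $|y'|\le4M/L$ and $n\le2$. By Markov's inequality and a union bound, we can fix the $\alpha_i$ so that
$$\prod_{i\in I}(1+|\mathcal S'\cap V_i|)\le2^{O(M)}(1+2^{-\rho L}|\mathcal S'|)^{|I|}\tag{7}$$
for all these sets and all $I$. This proves (4) when $j=1$ or $n=0$, since the candidate set then does not depend on the reads.

*Arbitrary collections.* Let $\mathcal S=\mathcal S_{j,n}(y,Z)$, with $j\ge2$, $n\in\{1,2\}$ and $|y|\le2M$. Form $y'$ by keeping each read independently with probability $1/L$. Admissibility depends only on the tuple and on $Z$, so $\mathcal S'=\mathcal S_{j,n}(y',Z)\subseteq\mathcal S$.

Fix $i$, and assign to each point of $\mathcal S\cap V_i$ an admissible tuple producing it. The point lies in every read of its tuple. Since $p\le1/2$, the choice of $A$ ensures that a read is used by at most $\Delta$ points. We can therefore greedily select at least $|\mathcal S\cap V_i|/(2\Delta)$ points whose tuples are disjoint.

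These tuples survive independently, each with probability at least $L^{-2}$. If there are at least $L^4$ of them, then at least a fraction $1/(2L^2)$ survive, except with probability $e^{-L^2/8}$. Also, $|y'|\le4M/L$ with high probability. A union bound over $i$ yields one such $y'$ for which
$$|\mathcal S\cap V_i|\le2\Delta L^4\,(1+|\mathcal S'\cap V_i|)\quad\text{for all }i.$$
Multiplying over $i\in I$, and using (7) and $|\mathcal S'|\le|\mathcal S|$, proves (4). ∎
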